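\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{claim}[lemma]{Claim}

\newcommand{\C}{\mathsf{C}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\mcal}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\md}[1]{\left\langle #1\right\rangle}

\title{A Short Proof of the Constant Gap for the Doubly-Dirty Gaussian Multiple Access Channel with Transmitter Cooperation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two transmitters share a real Gaussian multiple access channel and confer over links of finite capacity. Each has non-causal knowledge of one of two independent white Gaussian interferences. Wang approximated the capacity region to within $3$ bits for the stronger user and $1.5$ bits for the weaker one. We give a short proof, with gaps of $2.5$ and $1.5$ bits for all channel parameters. It uses one-dimensional modulo precoding and one ordinary multiple access code. We also correct one of the original outer bounds, which can fail when the conference is interactive. With high-dimensional lattices, the same computation recovers Wang's gaps of $1$ and $0.5$ bits for the channel without cooperation.
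\end{abstract}

\section{Introduction}
A transmitter that knows an interfering signal can code around it. On the single-user Gaussian channel this removes the whole effect of the interference, either by random binning \cite{GP,Costa} or by modulo-lattice precoding \cite{ESZ}. In a multiple access channel (MAC), the knowledge may be divided among the transmitters. A weak transmitter may then know an interference that only a strong transmitter has the power to cancel, and a link between the two becomes valuable.

We study this situation in the \emph{doubly-dirty MAC} \cite{PZEK} with transmitter cooperation \cite{Wang}. The receiver observes
\begin{align*}
y=x_1+x_2+s_1+s_2+z,
\end{align*}
where $s_1\sim\mcal{N}(0,Q_1)$, $s_2\sim\mcal{N}(0,Q_2)$ and $z\sim\mcal{N}(0,1)$ are mutually independent and i.i.d.\ in time. The noise variance is normalized to one. Transmitter $i$ (Tx$i$) knows the sequence $\mb{s}_i$ in advance and has average power at most $P_i$. Its message $w_i$ has rate $R_i$, is uniform, and is independent of the other message, the interferences and the noise. The users are labeled so that $P_1\ge P_2$.

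The transmitters confer, possibly interactively, over noiseless links of capacities $\C_{12}$ and $\C_{21}$. In a block of length $N$, the sequence $\mb{t}_{ij}$ sent from Tx$i$ to Tx$j$ takes at most $2^{N\C_{ij}}$ values. Both sequences are determined by $(w_1,w_2,\mb{s}_1,\mb{s}_2)$, and the input $\mb{x}_j$ is determined by $(w_j,\mb{s}_j,\mb{t}_{ij})$. A rate pair is achievable if it lies in the closure of the set of pairs that admit codes with vanishing average error probability.

Conferencing encoders go back to Willems \cite{Willems}. The MAC with a single informed encoder is studied in \cite{KL,SSV,YLSP}. With two informed encoders, no cooperation and infinitely strong interferences, Philosof {\it et al.} \cite{PZEK} find the capacity region to within a constant by lattice strategies. Zhu and Gastpar \cite{ZG} derive further achievable rates by compute-and-forward. Wang \cite{Wang} allows arbitrary interference powers and obtains gaps of $(3,1.5)$ bits with cooperation and $(1,0.5)$ bits without it. The extension to many users in \cite{WangK} concerns the channel without cooperation. For the cooperative result we know of no proof other than that in \cite{Wang}.

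\subsection*{Main Contribution}
We give a simpler proof of the approximate characterization in \cite[Theorem 3.3]{Wang}, with the gap reduced to $(2.5,1.5)$ bits. The original proof splits each message over three coding layers. It uses high-dimensional lattices, a Gaussian vector quantizer, dirty-paper coding under non-Gaussian noise, message relaying, Fourier--Motzkin elimination, and a gap analysis in several parameter regimes. Our proof uses none of these. The only coding theorem it needs is the one for the ordinary memoryless MAC.

The simplification comes from one step. Tx2 cuts its precoded symbol into a leading base-$M$ digit and a remainder, where $M=\lfloor 2^{\C_{21}}\rfloor$. \emph{The digit goes over the link, and the remainder goes over the channel.} Tx1 adds the digit inside its own modulo operation, where it costs no power, and the channel puts the two pieces back together. In effect the link multiplies the amplitude of Tx2 by $M$, so cooperation needs no layer of its own.

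Several ingredients are borrowed. Modulo precoding with minimum mean-square error (MMSE) scaling, including its one-dimensional form, is from \cite{ESZ,PZEK}. Two ideas are Wang's \cite{Wang}: Tx1 spends its surplus power on an extra signal that it then treats as known interference, and Tx1 inserts a quantized precoded signal of Tx2 into a modulo operation. In \cite{Wang} the quantization error is noise in a separate layer, whereas here it is the signal that Tx2 transmits. The split into digit and remainder is the usual nested lattice decomposition \cite{ZSE}.

For the converse, we let the receiver see $x_1+s_2$ and $x_2+z$ separately. The first is the output of a Gaussian channel with a rate-limited helper, as in \cite{LM}, and the second is free of interference. The resulting bound replaces \cite[eq.~(9)]{Wang}, which can fail under interactive conferencing (Remark~\ref{rem_Counter}). Our inner and outer regions therefore differ from those in \cite{Wang}. Our gaps also hold with respect to the outer expressions stated there.

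\subsection*{Notations}
Boldface letters are sequences of length $N$, and $w=(w_1,w_2)$. All logarithms are binary. We write $\mcal{C}(x)=\frac12\log(1+x)$, $x^+=\max\{x,0\}$ and $\log^+x=(\log x)^+$. For a lattice $\Lambda$ with Voronoi cell $\mcal{V}$, the symbol $\equiv$ means equality modulo $\Lambda$, and $\md{x}$ is the point of $\mcal{V}$ with $\md{x}\equiv x$. A bound with $Q_2$ as a denominator is read as $+\infty$ when $Q_2=0$.

\section{With Cooperation}
We treat arbitrary link capacities first. The channel without cooperation is handled in Section~\ref{sec_NoCoop} by the same scheme.

\subsection{Main Result}

\begin{lemma}[Outer Bounds With Cooperation]\label{lem_Out}
Every achievable pair satisfies $R_1+R_2\le\min\{A,B\}$ and $R_2\le D$, where
\begin{align*}
A&=\mcal{C}\big((\sqrt{P_1}+\sqrt{P_2})^2\big),\\
D&=\mcal{C}(P_2)+\C_{21},\\
B&=D+\log\big(1+\sqrt{P_1/Q_2}\big).
\end{align*}
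\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app_Out}.
\end{IEEEproof}

The outer region stated in \cite{Wang} has the same $A$ and $D$. In place of $B$ it has
\begin{align*}
B'=D+\mcal{C}\left(\frac{1+(\sqrt{P_1}+\sqrt{P_2})^2}{Q_2}\right).
\end{align*}

For the inner bound, put
\begin{align*}
M&=\lfloor 2^{\C_{21}}\rfloor, & \Theta&=\min\{P_1,\,M^2(1+P_2)-1\},\\
K&=1+\Theta+P_2, & T&=1+P_1+P_2+Q_2.
\end{align*}
Since $M\ge1$, we have $P_2\le\Theta\le P_1$.

\begin{lemma}[Achievable Rate With Cooperation]\label{lem_In}
Let $\kappa=\pi e/6$ and
\begin{align}
r=\frac12\log^+\frac{K}{2\kappa},\qquad
r_0=\frac12\log^+\frac{T}{\kappa(K+Q_2)}. \label{eq_Rates}
\end{align}
All nonnegative pairs with $R_2\le r$ and $R_1+R_2\le r+r_0$ are achievable.
\end{lemma}
\begin{IEEEproof}
The scheme is analyzed in Section~\ref{sec_Ach}.
\end{IEEEproof}

\begin{theorem}[Constant Gap to Optimality]\label{thm_Gap}
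For all channel parameters,
\begin{align}
\min\{A,B\}\le r+r_0+2.5,\quad \min\{A,D\}\le r+1.5. \label{eq_Gap}
\end{align}
Hence $\big((R_1-2.5)^+,(R_2-1.5)^+\big)$ is achievable whenever a nonnegative pair $(R_1,R_2)$ obeys the bounds of Lemma~\ref{lem_Out}. Both statements remain true with $B'$ in place of $B$.
\end{theorem}
\begin{IEEEproof}
The two lemmas are compared in Appendix~\ref{app_Gap}.
\end{IEEEproof}

\subsection{Achievability}\label{sec_Ach}
Take $\Lambda=\sqrt{12}\,\mathbb{Z}$ and $\mcal{V}=[-\sqrt3,\sqrt3)$. The uniform distribution on $\mcal{V}$ has mean zero and variance one. Modulo $\Lambda$, it is preserved by translations and by multiplication by a positive integer.

We describe a single channel use. The code symbol of Tx1 is a pair $(v_0,v_1)$, and that of Tx2 is $v_2$. These three variables are uniform on $\mcal{V}$, independent of each other and of $(s_1,s_2,z)$. Fix the amplitudes
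\begin{align*}
a_0=\sqrt{P_1-\Theta},\quad a_1=\sqrt{\Theta},\quad a_2=\min\{\sqrt{P_2},\,a_1/M\}.
\end{align*}
Two real coefficients $\alpha$ and $\beta$ are chosen below.

{\flushleft\it Encoding}\par
{\flushleft 1) Tx2} computes
\begin{align}
u_2=\md{M(v_2-\alpha s_2)},\quad t_{21}=\md{v_2-\alpha s_2-u_2/M}. \label{eq_Tx2}
\end{align}
It transmits $x_2=a_2u_2$ and sends $t_{21}$ to Tx1. Since $Mt_{21}\equiv0$, the symbol $t_{21}$ takes at most $M\le2^{\C_{21}}$ values, so the link can carry it.

{\flushleft 2) Tx1} computes
\begin{align}
u_0=\md{v_0-\beta s_1},\quad u_1=\md{v_1+t_{21}-\alpha(s_1+a_0u_0)} \label{eq_Tx1}
\end{align}
and transmits $x_1=a_0u_0+a_1u_1$.

Given $(s_1,s_2,z)$, the variables $u_0$ and $u_2$ are independent and uniform on $\mcal{V}$. Given $(v_0,v_2)$ in addition, $u_1$ is still uniform. Thus $u_0,u_1,u_2,s_1,s_2,z$ are mutually independent, with a joint law that does not depend on $\alpha$ or $\beta$. In particular, $\E x_1^2=P_1$ and $\E x_2^2\le P_2$.

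{\flushleft\it Decoding}\par
{\flushleft 1) Effective noise:}
Let $v=\md{v_1+v_2}$. By \eqref{eq_Tx2} and \eqref{eq_Tx1},
\begin{align*}
v\equiv u_1+u_2/M+\alpha(s_1+s_2+a_0u_0),\quad v_0\equiv u_0+\beta s_1.
\end{align*}
Therefore $v\equiv\alpha y+n$ and $v_0\equiv\beta y+n_0$, where
\begin{align*}
n&=u_1+u_2/M-\alpha(a_1u_1+a_2u_2+z),\\
n_0&=u_0-\beta(a_0u_0+a_1u_1+a_2u_2+s_2+z).
\end{align*}
We choose the MMSE coefficients
\begin{align*}
\alpha=\frac{a_1+a_2/M}{1+\Theta+a_2^2},\qquad \beta=\frac{a_0}{1+P_1+a_2^2+Q_2}.
\end{align*}
They give
\begin{align*}
\E n_0^2&=1-\frac{P_1-\Theta}{1+P_1+a_2^2+Q_2}\le\frac{K+Q_2}{T},\\
\E n^2&=1+M^{-2}-\frac{(a_1+a_2/M)^2}{1+\Theta+a_2^2}\\
&=\frac{1+M^{-2}+(a_1/M-a_2)^2}{1+\Theta+a_2^2}\le\frac2K.
\end{align*}
To check the last inequality, suppose first that $a_2=\sqrt{P_2}$. Then the denominator is $K$. Since $0\le a_2\le a_1/M$, the square in the numerator is at most $\Theta/M^2-P_2$, so the numerator is at most $1+(1+\Theta)/M^2-P_2\le2$. If instead $a_2=a_1/M$, the reciprocal of the fraction is $\Theta+1/(1+M^{-2})\ge\Theta+\frac12\ge K/2$.

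A standard estimate (cf.\ \cite{ESZ}) turns these variances into rates.
\begin{claim}\label{claim_Ent}
If $\xi$ is uniform on $\mcal{V}$ and $\xi\equiv f(y)+\nu$ with $\E\nu^2\le\sigma^2$, then $I(\xi;y)\ge\frac12\log^+\frac{1}{\kappa\sigma^2}$.
\end{claim}
\begin{IEEEproof}
For fixed $y$, the map $\xi\mapsto\md{\xi-f(y)}=\md{\nu}$ is a measure-preserving bijection of $\mcal{V}$. Also $|\md{\nu}|\le|\nu|$. Hence
\begin{align*}
h(\xi|y)=h(\md{\nu}|y)\le h(\md{\nu})\le\tfrac12\log(2\pi e\sigma^2).
\end{align*}
Subtract this from $h(\xi)=\frac12\log(2\pi e/\kappa)$, and recall that mutual information is nonnegative.
\end{IEEEproof}
It follows that $I(v;y)\ge r$ and $I(v_0;y)\ge r_0$.

{\flushleft 2) Rates:}
The precoders and the channel together form a memoryless MAC with inputs $\xi_1=(v_0,v_1)$ and $\xi_2=v_2$. We apply the MAC coding theorem \cite{Ahlswede,Liao}; see \cite{Han} for general alphabets. For independent inputs with $I(\xi_1,\xi_2;y)<\infty$, it states that independent i.i.d.\ random codebooks have vanishing average error probability if
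\begin{gather*}
R_1<I(\xi_1;y|\xi_2),\qquad R_2<I(\xi_2;y|\xi_1),\\
R_1+R_2<I(\xi_1,\xi_2;y).
\end{gather*}
A condition whose left side is zero may be omitted. In our case the mutual information is finite, because $y$ has finite variance and contains the independent Gaussian term $z$.

Each of the triples $(v_0,v,v_1)$ and $(v_0,v,v_2)$ has independent components, and any two of $v,v_1,v_2$ determine the third. Consequently
\begin{align*}
I(\xi_2;y|\xi_1)&=I(v;y|v_0,v_1)\ge I(v;y)\ge r,\\
I(\xi_1,\xi_2;y)&\ge I(\xi_1;y|\xi_2)=I(v_0,v;y|v_2)\\
&\ge I(v_0;y)+I(v;y)\ge r_0+r.
\end{align*}
These are the rates of Lemma~\ref{lem_In}.

It remains to enforce the power constraints. Design the scheme for the powers $(1-\epsilon)P_i$, and let Tx$i$ fall silent if its next symbol would raise its energy above $NP_i$. Over the random codebooks, the symbols of $\mb{x}_i$ before this change are i.i.d. By the law of large numbers, the change takes effect with vanishing probability. Some deterministic choice of codebooks therefore has vanishing error probability and meets the constraints in every block. Since $r$ and $r_0$ are continuous in $(P_1,P_2)$, letting $\epsilon\to0$ proves Lemma~\ref{lem_In}.

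The following remark explains why Lemma~\ref{lem_Out} uses $B$ rather than $B'$. No proof in this paper depends on it.

\begin{remark}\label{rem_Counter}
The derivation of $B'$ in \cite{Wang} bounds $h(\mb{y}|\mb{s}_1)$ without accounting for correlation between the inputs and $\mb{s}_2$. If $\mb{t}_{21}$ may depend on $\mb{t}_{12}$, the bound itself can fail. Take $P_2=Q_1=0$, $P_1=Q_2=100$, $\C_{12}=1$ and $\C_{21}=\frac12\log1.4$, so that $B'=\frac12\log2.814$. Use Gel'fand--Pinsker coding \cite{GP,Costa} with the input $x_1\sim\mcal{N}(0,100)$ itself as the auxiliary variable, jointly Gaussian with $s_2$ and with correlation coefficient $\frac12$. Tx1 sends $w_1$ to Tx2. Tx2 finds a codeword in bin $w_1$ that is jointly typical with $\mb{s}_2$ and returns its position in the bin, and Tx1 transmits that codeword. The reply fits on the link because $I(x_1;s_2)=\frac12\log\frac43<\C_{21}$. The rate achieved is
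\begin{align*}
I(x_1;y)-I(x_1;s_2)=\tfrac12\log\left(\tfrac{301}{76}\cdot\tfrac34\right)>\tfrac12\log2.97,
\end{align*}
which is less than $\C_{12}$ and greater than $B'$. Large gains from low-rate coordination of this kind are studied in \cite{NEL}.
\end{remark}

\section{Without Cooperation}\label{sec_NoCoop}
Theorem~\ref{thm_Gap} covers the case $\C_{12}=\C_{21}=0$, but \cite[Theorem 2.3]{Wang} gives a smaller gap there. To recover it, we remove the shaping factor $\kappa$. This is the only place where we use high-dimensional lattices.

\subsection{Main Result}

\begin{lemma}[Outer Bounds Without Cooperation]\label{lem_Out0}
If $\C_{12}=\C_{21}=0$, every achievable pair satisfies $R_2\le\mcal{C}(P_2)$ and
\begin{align}
R_1+R_2\le\min\{\mcal{C}(P_1+P_2),\ \mcal{C}(P_2)+\mcal{C}(P_1/Q_2)\}. \label{eq_Out0}
\end{align}
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app_Out0}.
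\end{IEEEproof}

This implies the outer bound of \cite[Lemma 2.1]{Wang}, which has $(1+P_1+P_2)/Q_2$ in place of $P_1/Q_2$.

\begin{lemma}[Achievable Rate Without Shaping Loss]\label{lem_In0}
Lemma~\ref{lem_In} also holds with $\kappa=1$.
\end{lemma}
\begin{IEEEproof}
The proof is in Section~\ref{sec_Ach0}.
\end{IEEEproof}

Without cooperation we have $M=1$, $\Theta=P_2$ and $K=1+2P_2$. The rates in Lemma~\ref{lem_In0} become
\begin{align*}
r=\tfrac12\log^+\left(\tfrac12+P_2\right),\quad r_0=\mcal{C}\left(\frac{P_1-P_2}{1+2P_2+Q_2}\right),
\end{align*}
which are exactly those of \cite[Lemma 2.2]{Wang}.

\begin{theorem}[Constant Gap to Optimality]\label{thm_Gap0}
If $\C_{12}=\C_{21}=0$, the bounds of Lemmas~\ref{lem_Out0} and~\ref{lem_In0} differ by at most $1$ bit for $R_1+R_2$ and $0.5$ bits for $R_2$. Hence $\big((R_1-1)^+,(R_2-0.5)^+\big)$ is achievable for every nonnegative $(R_1,R_2)$ in the outer region. The same holds for the outer region of \cite[Lemma 2.1]{Wang}.
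\end{theorem}
\begin{IEEEproof}
The two lemmas are compared in Appendix~\ref{app_Gap0}.
\end{IEEEproof}

\subsection{Achievability}\label{sec_Ach0}
Let $\Lambda\subset\mathbb{R}^d$ be a lattice, scaled so that a uniform point of its Voronoi cell $\mcal{V}$ has mean squared norm $d$. Its normalized second moment is then $G(\Lambda)=\mathrm{vol}(\mcal{V})^{-2/d}$. We use the fact that there are lattices with $G(\Lambda)\to1/(2\pi e)$ as $d\to\infty$ \cite{ZF}.

Run the scheme of Section~\ref{sec_Ach} with this lattice on groups of $d$ channel uses. Measure second moments and information per dimension, and put $\kappa=2\pi eG(\Lambda)$. The analysis used only the following facts, all of which hold in dimension $d$.
\begin{itemize}
\item A uniform point of $\mcal{V}$ has mean zero, second moment one and entropy $\frac12\log(2\pi e/\kappa)$ per dimension.
\item Its law modulo $\Lambda$ is preserved by translations and by multiplication by $M$.
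\item The equation $Mt\equiv0$ has $M^d$ solutions in $\mcal{V}$.
\item Every $x$ satisfies $\|\md{x}\|\le\|x\|$.
\end{itemize}
So Lemma~\ref{lem_In} holds with this $\kappa$. Letting $d\to\infty$ proves Lemma~\ref{lem_In0}.

\begin{remark}
Lemma~\ref{lem_In0} applies with cooperation as well. Setting $\kappa=1$ in \eqref{eq_GapR2} and \eqref{eq_GapSum} below reduces the gaps of Theorem~\ref{thm_Gap} to $2$ bits and $\frac12\log6<1.3$ bits.
\end{remark}

\appendices
\section{Converse Proofs}
Each bound starts from Fano's inequality and the independence of the messages and interferences. Below, $\epsilon_N\to0$ as $N\to\infty$. We repeatedly use that $h(\mb{x})\le\frac N2\log(2\pi eP)$ whenever $\E\|\mb{x}\|^2\le NP$.

\subsection{Proof of Lemma~\ref{lem_Out}}\label{app_Out}
{\flushleft 1) The bound $A$:}
By the triangle inequality in $L^2$, $\E\|\mb{x}_1+\mb{x}_2\|^2\le N(\sqrt{P_1}+\sqrt{P_2})^2$. Hence
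\begin{align}
&N(R_1+R_2-\epsilon_N)\le I(w;\mb{y}|\mb{s}_1,\mb{s}_2)\notag\\
&\quad=h(\mb{x}_1+\mb{x}_2+\mb{z}|\mb{s}_1,\mb{s}_2)-h(\mb{z})\le NA. \label{eq_ConvA}
\end{align}

{\flushleft 2) The bound $D$:}
Since $(w_1,\mb{s}_1,\mb{t}_{21})$ determines $\mb{x}_1$,
\begin{align*}
N(R_2-\epsilon_N)&\le I(w_2;\mb{t}_{21},\mb{y}|w_1,\mb{s}_1,\mb{s}_2)\\
&\le H(\mb{t}_{21})+h(\mb{x}_2+\mb{z})-h(\mb{z})\le ND.
\end{align*}

{\flushleft 3) The bound $B$:}
Put $\mb{y}'=\mb{x}_1+\mb{s}_2$ and $\mb{y}''=\mb{x}_2+\mb{z}$. Since $\mb{y}=\mb{y}'+\mb{y}''+\mb{s}_1$,
\begin{align}
&N(R_1+R_2-\epsilon_N)\le I(w;\mb{y}',\mb{y}''|\mb{s}_1)\notag\\
&\quad\le h(\mb{y}')+h(\mb{y}'')-h(\mb{y}'|w,\mb{s}_1)-h(\mb{y}''|\mb{y}',w,\mb{s}_1)\notag\\
&\quad\overset{\mathrm{(a)}}{\le} h(\mb{y}')+h(\mb{y}'')-h(\mb{s}_2|w,\mb{s}_1,\mb{t}_{21})-h(\mb{z})\notag\\
&\quad\overset{\mathrm{(b)}}{\le} h(\mb{y}')-h(\mb{s}_2)+N\C_{21}+N\mcal{C}(P_2). \label{eq_ConvB}
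\end{align}
In (a) we add $\mb{t}_{21}$ to the conditioning of the third entropy, which fixes $\mb{x}_1$. We also add $\mb{s}_2$ to the conditioning of the fourth, which fixes $\mb{x}_2$. In (b) we use that $\mb{s}_2$ is independent of $(w,\mb{s}_1)$ and that $I(\mb{s}_2;\mb{t}_{21}|w,\mb{s}_1)\le N\C_{21}$. Finally, $\E\|\mb{y}'\|^2\le N(\sqrt{P_1}+\sqrt{Q_2})^2$, so \eqref{eq_ConvB} is at most $NB$.

\subsection{Proof of Lemma~\ref{lem_Out0}}\label{app_Out0}
The bound on $R_2$ is $D$ with $\C_{21}=0$. Without cooperation, $\mb{x}_1$ and $\mb{x}_2$ are independent given $(\mb{s}_1,\mb{s}_2)$, so their conditional variances add. After subtracting the conditional mean, the entropy difference in \eqref{eq_ConvA} is thus at most $N\mcal{C}(P_1+P_2)$. Moreover $\mb{x}_1$ is independent of $\mb{s}_2$, so $\E\|\mb{y}'\|^2\le N(P_1+Q_2)$. With this estimate, \eqref{eq_ConvB} gives the second term of \eqref{eq_Out0}.

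\section{Gap Analysis}
We use the definition \eqref{eq_Rates} in the form
\begin{align}
1\le4^r,\qquad K\le2\kappa\,4^r,\qquad \frac{T}{K+Q_2}\le\kappa\,4^{r_0}. \label{eq_Exp}
\end{align}

\subsection{Proof of Theorem~\ref{thm_Gap}}\label{app_Gap}
Let $m=4^{\min\{A,D\}}$ and $S=4^{\min\{A,B\}}$. The inequality $(a+b)^2\le2(a^2+b^2)$ gives
\begin{align}
4^A&\le2(1+P_1+P_2)\le2T, \label{eq_A}\\
4^D&\le(M+1)^2(1+P_2)\le2(M^2+1)(1+P_2), \label{eq_D}\\
4^B&\le2T\,4^D/Q_2. \label{eq_B}
\end{align}
Inequality \eqref{eq_B} also holds for $B'$, and it is the only property of $B$ that we use.

By definition, $K+1=\min\{2+P_1+P_2,\,(M^2+1)(1+P_2)\}$. So \eqref{eq_Exp}--\eqref{eq_D} yield
\begin{align}
m\le2K+2\le(4\kappa+2)\,4^r. \label{eq_GapR2}
\end{align}

Next, $SK\le2TK$ by \eqref{eq_A}. We also have $SQ_2\le T4^A$ because $Q_2\le T$, and $SQ_2\le2T4^D$ by \eqref{eq_B}. Hence $SQ_2\le2Tm$. Adding the bounds on $SK$ and $SQ_2$, and then using \eqref{eq_Exp} and \eqref{eq_GapR2},
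\begin{align}
S\le2(K+m)\frac{T}{K+Q_2}\le(12\kappa^2+4\kappa)\,4^{r+r_0}. \label{eq_GapSum}
\end{align}
Since $\kappa=\pi e/6<1.43$, we have $4\kappa+2<8=4^{1.5}$ and $12\kappa^2+4\kappa<32=4^{2.5}$. This proves \eqref{eq_Gap}.

Now let $(R_1,R_2)$ lie in the outer region. Then $R_2\le\min\{A,D\}$, so $(R_2-1.5)^+\le r$. The sum $(R_1-2.5)^++(R_2-1.5)^+$ is at most $r$ if $R_1\le2.5$, and at most $R_1+R_2-2.5\le r+r_0$ otherwise. The reduced pair is therefore achievable by Lemma~\ref{lem_In}.

\subsection{Proof of Theorem~\ref{thm_Gap0}}\label{app_Gap0}
Here $\kappa=1$, so $1+P_2\le K\le2\cdot4^r$. This is the gap of $0.5$ bits for $R_2$. Write the sum-rate bound of either outer region as $\frac12\log S$. In both regions $S\le T$ and $SQ_2\le(1+P_2)T\le KT$. Hence
\begin{align*}
S\le2K\frac{T}{K+Q_2}\le4\cdot4^{r+r_0},
\end{align*}
which is the gap of $1$ bit for $R_1+R_2$. The statement about reduced pairs follows as in the last paragraph of Appendix~\ref{app_Gap}.

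\end{document}
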